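# Joint Confounding in Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ancestral graph stands for many causal diagrams. Zhang's (2008a) visibility criterion tells us which of its edges, taken one at a time, may conceal a latent confounder. We ask which edges may do so together. For a maximal ancestral graph (MAG), the possible patterns of confounding form a Cartesian product of local choices. This leads to an explicit parametrization of all the diagrams that the MAG represents. For a partial ancestral graph (PAG), we decide in polynomial time whether any given collection of confounders and direct causes can occur in one diagram. Two applications follow. Whether a separation holds in every manipulated diagram is decidable in polynomial time given a MAG, but is coNP-complete given a PAG. Whether every diagram represented by a PAG on $n$ variables entails at least one of $k$ invariances is decidable in time $n^{O(k)}$, and the order of this exponent is optimal under the exponential time hypothesis.

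**Keywords:** ancestral graphs, latent confounding, inducing path graphs, invariance

## 1. Introduction

A causal graph learned from observational data is seldom used for a single prediction. Usually we draw a list of conclusions from it, several of which might be spoiled by latent confounding. It then matters whether they can all be spoiled at once.

Often they cannot. Zhang (2008a) showed that a directed edge of a MAG can be confounded exactly when it is *invisible*. He also noticed that in $X\leftarrow Y\rightarrow Z$ both edges are invisible but at most one is confounded. His manipulated graphs lose this disjunctive information, and so the converse of his Corollary 13 fails. The loss can be large. If each of $p$ mutually non-adjacent causes points to each of $q$ mutually non-adjacent effects, all $pq$ edges are invisible, yet at most $p$ are confounded. Nor are the exclusions merely pairwise, as we shall see.

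Later work has largely treated one query at a time. There are complete procedures, given a PAG, for identifying an effect (Jaber et al., 2019), for applying a rule of the *do*-calculus (Jaber et al., 2022; Chen and Mooij, 2026), and for identifying a counterfactual (Park and Lee, 2026). Borboudakis et al. (2012) studied what an individual directed edge of a MAG says about the underlying diagram. The set of all underlying diagrams has been explored by constraint solving and enumeration (Hyttinen et al., 2015; Subramani, 2016; Bellot, 2024). To our knowledge its structure has not been described.

Our description comes in two steps. Section 3 inverts the MAG construction: the represented diagrams correspond one-to-one to explicit sequences of unconstrained choices. Section 4 characterizes the subgraphs of the diagrams represented by a PAG. We then determine how far the information lost by manipulated graphs can be recovered (Section 5), and extend Zhang's invariance criterion from single statements to disjunctions (Section 6). Appendix A corrects the published characterization of inducing path graphs.

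## 2. Causal Diagrams and Ancestral Graphs

Let $\mathbf O$ be a set of $n$ observed variables, with no selection bias. A *diagram* is a graph over $\mathbf O$ with directed and bi-directed edges and no directed cycle. Two vertices may be joined by one edge of each kind. Diagrams are exactly the latent projections of causal DAGs (Verma and Pearl, 1990). Projection preserves ancestry and separation among observed variables and commutes with manipulating them, so we work with diagrams throughout. We write $\mathbf{Pa}$, $\mathbf{An}$ and $\mathbf{De}$ for parents, ancestors and descendants. Every vertex is its own ancestor. The ends of a bi-directed edge are *spouses*.

A walk is *open* given $\mathbf C$ if its ends are outside $\mathbf C$, and each interior occurrence of a vertex is a collider exactly when that vertex is in $\mathbf C$. Two vertices are m-connected given $\mathbf C$ if and only if an open walk joins them (Koster, 2002). A walk is *inducing* if all its interior occurrences are colliders and are ancestors of an end. We use two elementary facts.

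- **(I1)** An inducing walk between distinct vertices contains an inducing path between them, obtained by cutting out loops.
- **(I2)** If an inducing path between $A$ and $B$ is out of $A$, then $A\in\mathbf{An}(B)$, because its second vertex cannot be an ancestor of $A$.

The *MAG of* a diagram $\mathcal G$ joins two vertices when $\mathcal G$ has an inducing path between them. The edge is $A\to B$ if $A\in\mathbf{An}(B)$, and is bi-directed if neither end is an ancestor of the other. The MAG has the same ancestral relations and m-separations as $\mathcal G$. Any two non-adjacent vertices $A,B$ in it are m-separated by $\mathbf{An}(\{A,B\})\setminus\{A,B\}$ (Richardson and Spirtes, 2002). We say that the MAG *represents* $\mathcal G$. In particular, a MAG represents itself.

An edge $A\to B$ of a MAG is *visible* if some vertex not adjacent to $B$ is joined to $A$ by a path into $A$ whose interior vertices, if any, are colliders and parents of $B$. Otherwise it is *invisible*.

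A PAG $\mathcal P$ displays the marks shared by a Markov equivalence class of MAGs, with circles elsewhere. It represents the diagrams that these MAGs represent. Its edges have the forms →, ↔, ∘→ and ∘–∘. The last are *circle edges*. An asterisk stands for any mark.

**Proposition 1** (Zhang, 2006, Lemmas 3.3.1 and 3.3.4; see also Zhang, 2008b)

1. *If $A$ ∗→ $B$ ∘–∗ $C$ is in $\mathcal P$, so is $A$ ∗→ $C$. If the first edge is $A\to B$, the edge between $A$ and $C$ is not bi-directed.*
2. *Turning every ∘→ into →, and orienting the circle edges as a DAG without unshielded colliders, gives a MAG in the class of $\mathcal P$.*

We call the MAGs obtained in clause 2 *standard*.

## 3. The Diagrams Represented by a MAG

Fix a MAG $\mathcal M$ and a topological order for it. Parents and spouses in this section are those of $\mathcal M$.

**Definition 2 (Pattern)** *Let $\mathcal M$ represent $\mathcal G$. An edge $A\to B$ of $\mathcal M$ is* confounded *in $\mathcal G$ if $\mathcal G$ has a path of bi-directed edges between $A$ and $B$ within $\mathbf{An}(B)$. The set of confounded edges is the* pattern *of $\mathcal G$.*

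Equivalently, $A\to B$ is confounded when some inducing path between its ends is into $A$. Making the edges of the pattern bi-directed therefore turns $\mathcal M$ into the inducing path graph of Spirtes et al. (1993).

For a set $F$ of directed edges of $\mathcal M$, let $\mathcal M+F$ be $\mathcal M$ with a bi-directed edge *added* beside each member of $F$. Write $A\Rightarrow B$ if $A\to B$ is in $F$. Write $A\sim B$ if $A=B$ or $A\leftrightarrow B$ is in $\mathcal M+F$. Call $F$ *closed* if, whenever $A\Rightarrow B$,

- **(h1)** $\mathbf{Pa}(A)\subseteq\mathbf{Pa}(B)$, and
- **(h2)** $W\sim A$ implies $W\sim B$, for every $W$.

These conditions make $\Rightarrow$ transitive. They resemble the conditions of Zhang and Spirtes (2005) for changing a single mark, except that (h2) also applies to added edges.

**Lemma 3** *The patterns of diagrams represented by $\mathcal M$ are exactly the closed sets. If $F$ is closed, then $\mathcal M+F$ has MAG $\mathcal M$ and pattern $F$, and contains every diagram with this MAG and pattern.*

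The proofs of all lemmas are in Appendix B.

Closure ties distant edges together, since each confounded edge enlarges the demands on others. Nevertheless, a change of coordinates removes all of this interaction.

**Definition 4 (Block, selection)** *A nonempty set $\mathbf K\subseteq\mathbf{Pa}(B)$, connected by the bi-directed edges of $\mathcal M$ within it, is a* block *with* target *$B$ if*

- **(b1)** *every parent of a member of $\mathbf K$ is a parent of $B$, and*
- **(b2)** *every spouse of a member of $\mathbf K$ belongs to $\mathbf K$ or is a spouse of $B$.*

*A block may have several targets. A* selection *$\sigma$ assigns to each block a possibly empty set $\sigma(\mathbf K)$ of its targets, any two of which are spouses.*

By (b2), a block with target $B$ is a component of the bi-directed graph on $\mathbf{Pa}(B)$. Let $\mathbf K$ be the component containing $A$. Then $A\to B$ is invisible exactly when all parents and spouses of members of $\mathbf K$ are adjacent to $B$. Since $\mathcal M$ is ancestral, this is equivalent to (b1) and (b2). So the invisible edges are the edges from blocks to their targets, and each has a unique block.

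Given $\sigma$, call $A\to B$ *basic* if $A\in\mathbf K$ and $B\in\sigma(\mathbf K)$ for some block $\mathbf K$. Let $F_\sigma$ be the transitive closure of the basic edges.

**Theorem 5** *The map $\sigma\mapsto F_\sigma$ is a bijection from the selections to the patterns of diagrams represented by $\mathcal M$. Hence the number of patterns is*
$$\prod_{\text{blocks }\mathbf K}c(\mathbf K),$$
*where $c(\mathbf K)$ counts the cliques, including the empty one, of the bi-directed graph on the targets of $\mathbf K$.*

**Proof** By Lemma 3 we may replace patterns by closed sets.

*Step 1: $F_\sigma$ is closed.* A basic edge $A\to B$ satisfies $\mathbf{Pa}(A)\cup\{A\}\subseteq\mathbf{Pa}(B)$. This relation is transitive, so $F_\sigma$ consists of edges of $\mathcal M$ and satisfies (h1). Condition (h2) also passes along chains, so we need only prove it for basic edges $A\to B$. We use induction on $A$, from last to first.

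Let $A\in\mathbf K$, $B\in\sigma(\mathbf K)$ and $W\sim A$. If $W=A$ or $W\Rightarrow A$, then $W\Rightarrow B$. If $W$ is a spouse of $A$, then $W\sim B$ by (b2). Otherwise there is a chain of basic edges $A\to W_1\to\dots\to W_r=W$, with $A\in\mathbf K'$ and $W_1\in\sigma(\mathbf K')$ for some block $\mathbf K'$.

We claim that $B\sim W_1$. If $\mathbf K=\mathbf K'$, this holds because $\sigma$ is a selection. If not, the claim is symmetric in the two blocks, so assume $\mathbf K'\not\subseteq\mathbf K$. As $\mathbf K'$ is connected and meets $\mathbf K$, some $U\in\mathbf K'\setminus\mathbf K$ has a spouse in $\mathbf K$. By (b2) for $\mathbf K$, $U$ is a spouse of $B$. By (b2) for $\mathbf K'$, either $B\in\mathbf K'$ or $B$ is a spouse of $W_1$. This proves the claim. Applying the inductive hypothesis to the remaining edges of the chain gives $B\sim W$.

*Step 2: every closed $F$ is obtained.* Suppose $A\Rightarrow B$, and let $\mathbf K$ be the bi-directed component of $A$ in $\mathbf{Pa}(B)$. If $U\Rightarrow B$ and $W$ is a spouse of $U$, then $W\sim B$ by (h2). Since $\mathcal M$ is ancestral, either $W\Rightarrow B$ or $W$ is a spouse of $B$. It follows that all edges from $\mathbf K$ to $B$ are in $F$ and, using (h1), that $\mathbf K$ is a block with target $B$.

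For each block $\mathbf K$, let $\mathbf T_F(\mathbf K)$ consist of the targets whose edges from $\mathbf K$ are in $F$. By (h2), any two of these targets are related by $\sim$. Let $\sigma_F(\mathbf K)$ consist of those with no proper ancestor in $\mathbf T_F(\mathbf K)$. They are pairwise spouses, so $\sigma_F$ is a selection. By transitivity, $F_{\sigma_F}\subseteq F$.

Conversely, let $A\Rightarrow B$ have block $\mathbf K$. Some $B'\in\sigma_F(\mathbf K)$ is an ancestor of $B$. Then $A\to B'$ is basic, and either $B'=B$ or $B'\Rightarrow B$. Induction on $A$, from last to first, shows that $A\to B$ is in $F_{\sigma_F}$.

*Step 3: if $F=F_\sigma$, then $\sigma_F=\sigma$.* We have $\sigma(\mathbf K)\subseteq\mathbf T_F(\mathbf K)$, and no member of $\sigma(\mathbf K)$ is an ancestor of another. It therefore suffices to show that every $B\in\mathbf T_F(\mathbf K)$ has an ancestor in $\sigma(\mathbf K)$.

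Let $A$ be the last member of $\mathbf K$. A chain of basic edges from $A$ to $B$ begins with some $A\to W$, where $A\in\mathbf K'$ and $W\in\sigma(\mathbf K')$. Now $\mathbf K'\subseteq\mathbf{Pa}(W)\subseteq\mathbf{Pa}(B)$, so $\mathbf K'\subseteq\mathbf K$. Suppose the inclusion is strict. Then some $U\in\mathbf K\setminus\mathbf K'$ has a spouse in $\mathbf K'$, and so is a spouse of $W$. Thus $W\ne B$, which makes $W$ a parent of $B$ and hence a member of $\mathbf K$. This contradicts the choice of $A$. Therefore $W\in\sigma(\mathbf K)$. ■

If $\mathcal M$ has no bi-directed edges, the theorem says that *each variable independently picks at most one of its invisible outgoing edges, and all other confounding follows by transitivity*. There are then $\prod_A(1+d_A)$ patterns, where $d_A$ counts the invisible edges out of $A$.

As a running example, let $\mathcal M_0$ have the edges $A\to B$, $A\to C$, $A\to D$, $B\to C$ and $B\to D$. All five are invisible, and there are $4\cdot3=12$ patterns. Any two of $A\to B$, $A\to C$ and $B\to D$ lie in a common pattern, but the three together do not.

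**Corollary 6** *Two invisible edges lie in a common pattern if and only if their blocks differ, or their heads are equal, are spouses, or are joined by an invisible edge.*

**Proof** Necessity holds because the members of $\mathbf T_F(\mathbf K)$ are related by $\sim$. For sufficiency, both edges can be made basic, unless they share a block $\mathbf K$ and their heads are joined by an invisible edge $U\to V$. In that case select $U$ for $\mathbf K$, and select $V$ for the block of $U\to V$. The latter block contains $U$, so it differs from $\mathbf K$. ■

It remains to describe the diagrams with a given pattern.

**Definition 7 (Optional edge, bundle)** *Let $F$ be closed.*

- *An edge $A\to B$ of $\mathcal M$ is* optional *if $\mathcal M$ has a longer directed path from $A$ to $B$, and either $A\Rightarrow B$ or $A\to W\Rightarrow B$ for some $W$.*
- *An edge $A\leftrightarrow B$ of $\mathcal M$ is* optional *if $\mathcal M+F$ has another bi-directed path between $A$ and $B$ within $\mathbf{An}(\{A,B\})$.*
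- *For each $B$, divide $\{A:A\Rightarrow B\}$ into its connected components under $\sim$. The added edges between one component and $B$ form a* bundle.

**Theorem 8** *Let $F$ be closed. A diagram $\mathcal G$ has MAG $\mathcal M$ and pattern $F$ if and only if it is a subgraph of $\mathcal M+F$ containing every non-optional edge of $\mathcal M$ and at least one edge of each bundle.*

**Proof** Suppose $\mathcal G$ has this MAG and pattern. It is a subgraph of $\mathcal M+F$ by Lemma 3.

If it omits an edge $A\to B$ of $\mathcal M$, it must have a longer directed path from $A$ to $B$. It also has an inducing path between them, which is into $B$ by (I2). That path is either bi-directed throughout, giving $A\Rightarrow B$, or bi-directed after a first edge $A\to W$, giving $W\Rightarrow B$. So the edge is optional. If $\mathcal G$ omits an edge $A\leftrightarrow B$ of $\mathcal M$, an inducing path between the ends is bi-directed by (I2), so this edge too is optional. Finally, let $A\Rightarrow B$, and take a path as in Definition 2. Every vertex $W\neq B$ on it satisfies $W\Rightarrow B$, so its last edge is in the bundle of $A\leftrightarrow B$.

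Conversely, let $\mathcal G$ be such a subgraph. It contains the transitive reduction of the directed part of $\mathcal M$, so it has the same ancestral relations. We establish two facts.

*(a) If $U\leftrightarrow V$ is in $\mathcal M+F$, then $\mathcal G$ has a bi-directed path between $U$ and $V$ within $\mathbf{An}(\{U,V\})$.* Use induction on the size of this set. Suppose the edge is in $\mathcal M$ but not in $\mathcal G$. It is then optional. Neither end is an ancestor of the other, so the ends of each edge on the alternative path have a strictly smaller set of ancestors, and the hypothesis applies. Suppose instead that $U\Rightarrow V$. Then $\mathcal G$ contains an edge $U'\leftrightarrow V$ of the same bundle. In $\mathcal M+F$, $U$ is joined to $U'$ by bi-directed edges among proper ancestors of $V$, and the hypothesis applies to these.

*(b) If $A\to B$ is in $\mathcal M$, then either $A\Rightarrow B$, or $\mathcal G$ has an edge $A\to W$ with $W=B$ or $W\Rightarrow B$.* Use induction on $B$, from first to last. If the edge is in neither $\mathcal G$ nor $F$, then $A\to W'\Rightarrow B$ for some $W'$. Apply the hypothesis to $A\to W'$ and use transitivity.

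By (a), (b) and (I1), vertices adjacent in $\mathcal M$ are joined by an inducing path in $\mathcal G$, and every edge of $F$ is confounded. There are no further adjacencies or confounded edges, because an inducing path of $\mathcal G$ is also one of $\mathcal M+F$. ■

Together the two theorems invert the MAG construction. The number of diagrams represented by $\mathcal M$ is
$$\sum_{\sigma}\;2^{\,e(\sigma)}\prod_{\text{bundles }\beta\text{ of }F_\sigma}\bigl(2^{|\beta|}-1\bigr),$$
where $e(\sigma)$ counts the optional edges. For $\mathcal M_0$ this is 34. No choice leads to a dead end or a repetition, and cliques can be listed with polynomial delay by backtracking. Hence the diagrams can be listed with polynomial delay too.

## 4. Joint Confounding Given a PAG

With a PAG, confounders also interact through orientation. Confounding an edge forces nearby edges to point away from it, and these demands may collide far away. We now decide whether a given mixed graph $\mathcal H$ over $\mathbf O$ is a subgraph of some diagram represented by $\mathcal P$.

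A *bucket* is a connected component of the graph of circle edges on $\mathbf O$ (Jaber et al., 2019). Let $\mathbf{Pa}_{\mathcal P}(B)$ be the set of $A$ such that $A\to B$ or $A$ ∘→ $B$ is in $\mathcal P$.

**Lemma 9** *Every edge within a bucket is a circle edge. Vertices in the same bucket have the same set $\mathbf{Pa}_{\mathcal P}$ and the same spouses in $\mathcal P$.*

This is a familiar consequence of Proposition 1. The next lemma is a version for diagrams of the passage to *loyal equivalent graphs* in Zhang and Spirtes (2005), an idea also used by Bellot (2024).

**Lemma 10** *Every diagram represented by $\mathcal P$ is a subgraph of some $\mathcal M+F$, with $\mathcal M$ standard and $F$ closed.*

Given a reflexive symmetric relation $\approx$, call an ordered pair $(A,B)$ *active* if $A\approx B$ and either $A\in\mathbf{Pa}_{\mathcal P}(B)$ or $A$ ∘–∘ $B$. The *closure* of $\mathcal H$ is the least reflexive symmetric relation that relates the ends of every bi-directed edge of $\mathcal H$ or $\mathcal P$ and satisfies

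- **(R)** if $(A,B)$ is active and $W\approx A$, then $W\approx B$.

Across a circle edge, (R) operates in both directions, so it may relate pairs that need not be confounded. The point of the proof below is that this does no harm. We can therefore compute the closure before choosing any orientation.

**Theorem 11** *Let $\approx$ be the closure of $\mathcal H$. Then $\mathcal H$ is a subgraph of a diagram represented by $\mathcal P$ if and only if*

1. *any two distinct vertices related by $\approx$ are adjacent in $\mathcal P$; and*
2. *there is a standard MAG containing the directed edges of $\mathcal H$ in which, for every active pair $(A,B)$, each parent of $A$ other than $B$ is adjacent to $B$.*

*These conditions can be tested, and a diagram found, in polynomial time.*

**Proof** Suppose the conditions hold, with standard MAG $\mathcal M$. Let $F$ consist of its directed edges whose ends are related by $\approx$. By (1), $\sim$ coincides with $\approx$. Each edge of $F$ gives an active pair, so (R) implies (h2). Since $\mathcal M$ is ancestral, (2) implies (h1). By Lemma 3, $\mathcal P$ represents $\mathcal M+F$, which contains $\mathcal H$.

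Conversely, by Lemma 10 we may suppose $\mathcal H\subseteq\mathcal M+F$, with $\mathcal M$ standard and $F$ closed. Let $\mathbf S(A)$ consist of $A$ and the vertices $B$ in its bucket with $A\Rightarrow B$. By (h2) and Lemma 9, $\Rightarrow$ linearly orders $\mathbf S(A)$. Let $t(A)$ be its last member. If $B\in\mathbf S(A)$, then $t(B)\in\mathbf S(A)$ and $t(A)\in\mathbf S(B)$, so $t(A)=t(B)$. In particular $t(t(A))=t(A)$. Also, $\mathbf{Pa}_{\mathcal M}(A)\subseteq\mathbf{Pa}_{\mathcal M}(t(A))$ by (h1).

Define $A\equiv B$ to mean $t(A)\sim t(B)$. By (h2), $\equiv$ contains $\sim$. We show that $\equiv$ satisfies (R) and (1), and satisfies (2) with $\mathcal M$. It then contains $\approx$, and (1) and (2) pass to the smaller relation. Let $A\equiv B$ with $A\neq B$. Up to exchanging $A$ and $B$, there are three cases.

*Case 1: $A$ and $B$ share a bucket.* Then $t(A)=t(B)$, since an edge of $F$ between these two vertices would give them the same image under $t$. So (R) holds in both directions. The vertex $t(A)$ and its parents in the bucket are pairwise adjacent, because $\mathcal M$ is standard. They include $A$, $B$ and all parents of $A$ in the bucket. The other parents of $A$ are parents of $B$ by Lemma 9. The same holds with $A$ and $B$ exchanged.

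*Case 2: $t(A)\leftrightarrow t(B)$ is in $\mathcal M$.* This edge is in $\mathcal P$. By Lemma 9, so is $A\leftrightarrow B$, and neither ordered pair is active.

*Case 3: $t(A)\Rightarrow t(B)$, in different buckets.* By (h1), $A$ and all its parents are parents of $t(B)$. By Lemma 9, $A$ is a parent of every vertex in the bucket of $B$. Thus no parent of $A$ lies in that bucket, and Lemma 9 makes each of them a parent of $B$. Only $(A,B)$ is active, and (R) holds for it by (h2).

For the running time, the closure is computed by iterating (R). The requirements in (2) that concern non-circle edges can be checked directly. The others prescribe directions for certain circle edges. These are the directions in $\mathcal H$, together with $A\to W$ whenever $(A,B)$ is active, $A$ ∘–∘ $W$, and $W\ne B$ is not adjacent to $B$. Reject if the prescriptions clash or form a cycle or an unshielded collider. Otherwise apply the polynomial-time algorithm of Dor and Tarsi (1992) to the circle edges. It extends a partially directed graph to a DAG with no new unshielded colliders whenever this is possible. ■

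The PAG of $\mathcal M_0$ has only circle edges. The confounders $A\leftrightarrow C$ and $B\leftrightarrow D$ pass the test together. If we add $A\leftrightarrow B$, the closure relates the non-adjacent vertices $C$ and $D$, and the test fails.

Theorem 11 also lets us use background knowledge that certain confounders are present. By testing one extra edge at a time, we find every confounder and direct cause that this knowledge excludes. For background knowledge given as arbitrary edge marks of the MAG, in contrast, complete orientation is NP-hard (arXiv:2612.24476).

## 5. Separation in Manipulated Diagrams

Let $\mathcal G_{\underline{\mathbf Y}\overline{\mathbf X}}$ result from deleting the directed edges out of $\mathbf Y$ and all edges into $\mathbf X$. Here the subscripts always denote plain deletion. Zhang (2008a, Corollary 13 and Lemma 16) gave sufficient conditions for a separation to hold in this graph for every represented $\mathcal G$. The complete criteria of Jaber et al. (2022) and Chen and Mooij (2026) cover the separations needed for the *do*-calculus. We treat arbitrary ones.

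If $U\Rightarrow V$, call $U$ the *source* of the added edge $U\leftrightarrow V$. Let $\mathcal G^X$ be $\mathcal G$ with a new *policy variable* $I_X$ and the single edge $I_X\to X$.

**Lemma 12** *Let $F$ be closed.*

1. *If $A$ and $B$ are m-connected given $\mathbf C$ in $(\mathcal M+F)_{\underline{\mathbf Y}\overline{\mathbf X}}$, some open walk from $A$ to $B$ has no added edges, except possibly a first edge with source $A$ and a last edge with source $B$.*
2. *If $I_X$ and $Y$ are m-connected given $\mathbf C$ in $(\mathcal M+F)^X$, some open walk from $I_X$ to $Y$ visits each end once and has no added edges, except possibly a second edge with source $X$.*

**Theorem 13** *$A$ and $B$ are m-separated by $\mathbf C$ in $\mathcal G_{\underline{\mathbf Y}\overline{\mathbf X}}$ for every $\mathcal G$ represented by $\mathcal M$ if and only if they are m-separated by $\mathbf C$ in $(\mathcal M+E)_{\underline{\mathbf Y}\overline{\mathbf X}}$ for every set $E$ such that*

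1. *$E$ consists of at most one invisible edge out of $A$ and at most one out of $B$; and*
2. *if $E$ has two edges, they satisfy the condition of Corollary 6.*

*The question is thus decided by $O(n^2)$ separation tests.*

**Proof** Each such $E$ lies in a closed set $F$. So $\mathcal M+E$ lies between $\mathcal M$ and $\mathcal M+F$, and has MAG $\mathcal M$. This proves necessity. For sufficiency, an open walk in $\mathcal G_{\underline{\mathbf Y}\overline{\mathbf X}}$ is also open in $(\mathcal M+F)_{\underline{\mathbf Y}\overline{\mathbf X}}$, where $F$ is the pattern of $\mathcal G$. Lemma 12 then supplies a set $E$ for which separation fails. ■

So two hidden confounders always suffice to refute a separation. For PAGs, no efficient exact criterion exists unless P = NP.

**Theorem 14** *It is coNP-complete to decide whether $A$ and $B$ are m-separated by $\mathbf C$ in $\mathcal G_{\underline{\mathbf Y}\overline{\mathbf X}}$ for every $\mathcal G$ represented by a given PAG. This remains true when $\mathbf Y=\emptyset$.*

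**Proof** A negative answer is certified by the edges of an open walk, which we check with Theorem 11.

For hardness, take a CNF formula with $m\geq1$ clauses. We may assume that no clause contains complementary literals, and that the complement of every occurring literal also occurs. For each pair $o,o'$ of occurrences of complementary literals, create a path
$$X-U-W-U'-X'.$$
Assign the segment $X-U$ to $o$ and the segment $X'-U'$ to $o'$. Create *junctions* $A=J_0,J_1,\dots,J_m=B$. For each occurrence in clause $j$, join $J_{j-1}$ to $J_j$ by a *route* that passes through all its segments in series, with a new junction between consecutive segments.

Direct every edge at a junction into that junction. Direct each five-vertex path from one end to the other, in either direction. The resulting DAGs have the same skeleton and the same colliders, all at junctions. They therefore share a PAG $\mathcal P$, computable in polynomial time (Zhang, 2008b). Let $\mathbf X$ consist of the ends of the five-vertex paths. Let $\mathbf C$ consist of their middle vertices and all junctions except $A$ and $B$.

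If the formula is satisfiable, choose a true occurrence in each clause. At most one segment of each five-vertex path belongs to a chosen occurrence, and we direct the path away from that end. Every segment on the chosen routes then reads $J\leftarrow X\to U\to J'$. These routes survive the manipulation and form an open path from $A$ to $B$.

Conversely, suppose $A$ and $B$ are m-connected in $\mathcal G_{\overline{\mathbf X}}$ for a represented $\mathcal G$ with MAG $\mathcal M$. Take the walk from Lemma 12 and replace any added edges by the directed edges beside them. This shows that $A$ and $B$ are m-connected in $\mathcal M_{\overline{\mathbf X}}$. An m-connecting path avoids each $W$, which is an unshielded non-collider in $\mathbf C$. It therefore follows one whole route for each clause.

Suppose two of these routes belong to complementary occurrences. Then both $X-U$ and $X'-U'$ survive in their common five-vertex path, so $X\to U$ and $X'\to U'$ are in $\mathcal M$. The unshielded non-colliders at $U$ and $U'$ force $U\to W\leftarrow U'$, which is impossible. Hence the routes pick consistent literals, one from each clause. ■

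## 6. Disjunctions of Invariances

A *statement* is a triple $s=(\mathbf X,\mathbf Y,\mathbf Z)$ with $\mathbf X\cap\mathbf Y=\mathbf Y\cap\mathbf Z=\emptyset$. It asserts that $P(\mathbf y\mid\mathbf z)$ is invariant under interventions on $\mathbf X$. We use the graphical notion of entailment in Zhang (2008a, Proposition 18 and Footnote 18): $\mathcal G$ *entails* $s$ if $\mathbf Z$ m-separates $I_X$ from $Y$ in $\mathcal G^X$, for all $X\in\mathbf X$ and $Y\in\mathbf Y$.

The next lemma is essentially a case of the characterization of interventional equivalence by Kocaoglu et al. (2019). It shows that Theorem 5 counts the possible sets of entailed invariances.

**Lemma 15** *Two diagrams with the same MAG entail the same statements if and only if they have the same pattern.*

We can now say exactly how many analyses in a list can go wrong together.

**Corollary 16** *Let $\mathcal M$ have no bi-directed edges. For each $X$, let $\mathbf Y_X$ be a set of outcomes disjoint from $\mathbf{Pa}_{\mathcal M}(X)\cup\{X\}$. In a diagram represented by $\mathcal M$, count the pairs $(X,Y)$ with $Y\in\mathbf Y_X$ for which $\mathbf{Pa}_{\mathcal M}(X)$ fails the back-door criterion. The maximum count is*
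$$\sum_X\ \max_{B:\ X\to B\text{ invisible}}|\mathbf Y_X\cap\mathbf{De}(B)|,$$
*where an empty maximum is zero.*

**Proof** The criterion (Pearl, 2000) fails exactly when $I_X$ and $Y$ are m-connected given $\mathbf Z=\mathbf{Pa}_{\mathcal M}(X)\cup\{X\}$. By Lemma 15 we may work in $\mathcal M+F_\sigma$. Take the walk from Lemma 12. Its second edge is into $X$, and is not directed, since the parents of $X$ are in $\mathbf Z$. So it is $X\leftrightarrow W$ with $X\Rightarrow W$. No descendant of $W$ is in $\mathbf Z$, so the rest of the walk is directed towards $Y$. Thus $Y$ descends from the target $B$ selected for $\{X\}$. Conversely, $I_X\to X\leftrightarrow B\to\dots\to Y$ is open for every $Y\in\mathbf{De}(B)$. By Theorem 5, the targets for different $X$ can be selected independently. ■

Given a PAG, Zhang's Theorem 30 decides whether every diagram entails one given statement. To handle several statements, we reduce each failure to the presence of at most two edges.

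Fix $s$ and $Y\in\mathbf Y$. A vertex outside $\mathbf Z$ is *linked* if it equals $Y$ or is m-connected to $Y$ given $\mathbf Z$. A walk is *forcing* if each consecutive triple on it is an unshielded non-collider. Both notions depend only on $\mathcal P$. In any MAG of the class, a forcing walk whose first edge points forward is directed.

**Definition 17 (Certificate)** *Choose $X\in\mathbf X$, $Y\in\mathbf Y$ and a walk $X=W_0,\dots,W_r$ in $\mathcal P$, with $r\ge0$, such that $W_0,\dots,W_{r-1}\in\mathbf Z$ and every edge after the first is bi-directed. Suppose that one of the following holds.*

1. *$W_r=Y$.*
2. *$W_r\in\mathbf Z$, and $U$ is a linked neighbor of $W_r$.*
3. *$W_r\notin\mathbf Z\cup\{Y\}$ is linked, and $W_r,U$ begins a forcing walk that ends in $\mathbf Z\cup\{Y\}$.*

*The resulting* certificate against $s$ *consists of $X\leftrightarrow W_1$ if $r\geq1$, together with $U\to W_r$ in case 2, or $W_r\to U$ in case 3.*

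**Lemma 18** *Let $\mathcal M$ be standard and $F$ closed. Then $\mathcal M+F$ fails to entail $s$ if and only if it contains a certificate against $s$.*

**Theorem 19** *Every diagram represented by $\mathcal P$ entails at least one of $s_1,\dots,s_k$ if and only if no union of certificates, one against each $s_i$, passes the test of Theorem 11. This can be decided in time $n^{O(k)}$. When $k$ is part of the input the problem is coNP-complete. Under the exponential time hypothesis it has no algorithm with running time $f(k)\,n^{o(k)}$.*

**Proof** Adding edges preserves open walks. So if some represented diagram entails none of the statements, Lemma 10 gives such a diagram of the form $\mathcal M+F$, with $\mathcal M$ standard and $F$ closed. By Lemma 18 it contains a certificate against each, and their union passes the test. Conversely, a union that passes lies in a diagram of this form, which by Lemma 18 entails none of the statements.

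There are $O(n^4)$ distinct certificates against a statement. They can be listed by reachability searches, using ordered edges as the states for forcing walks. This gives the time bound and membership in coNP.

For the lower bounds, let $\Gamma$ be an undirected graph whose vertices are partitioned into $\mathbf V_1,\dots,\mathbf V_k$. Deciding whether some clique meets every part is NP-hard. Under the exponential time hypothesis it cannot be done in time $f(k)n^{o(k)}$. This is the bound of Chen et al. (2006) for $k$-clique, transferred by taking $k$ copies of the vertex set.

Make the edges of $\Gamma$ bi-directed, and add a vertex $A$ as a parent of all the others. The result is a MAG in which $\{A\}$ separates any two non-adjacent vertices. Let $\mathcal P$ be its PAG, and let $s_i=(\{A\},\mathbf V_i,\{A\})$.

If a clique meets every part, select it for the block $\{A\}$. The resulting diagram $\mathcal M+F_\sigma$ entails no $s_i$. Conversely, suppose a represented diagram entails no $s_i$. For each $i$ there is then an open walk from $I_A$ to some $Y_i\in\mathbf V_i$ that visits $I_A$ once. Its second edge is into $A$. Joining two such walks at $A$ shows that $Y_i$ and $Y_j$ are m-connected given $\{A\}$, and hence adjacent. So the $Y_i$ form a clique. ■

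For the PAG of $\mathcal M_0$, neither $P(c\mid a,b)$ nor $P(d\mid a,b)$ is entailed to be invariant under interventions on $A$. Yet one of them always is, since two offending walks would m-connect $C$ and $D$ given $\{A,B\}$. An experiment in which the first changes therefore guarantees that the second does not. Theorem 19 decides all graphical inferences of this kind, from observed changes to guaranteed invariances.

## 7. Conclusion

Visibility describes hidden confounding edge by edge. We have described it jointly. Given a MAG, it is generated by one independent choice of a clique for each block, and the remaining freedom in the diagram is equally explicit. Given a PAG, any proposed collection of confounders can be checked in polynomial time. These descriptions recover the disjunctive information that manipulated ancestral graphs discard, and show when using it is computationally hard.

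Our arguments rely on acyclicity and on the absence of selection bias. We do not know whether the product structure survives without them. It would also be useful to find classes of PAGs for which the worst-case count of Corollary 16 can be computed efficiently.

## Appendix A. A Correction Concerning Inducing Path Graphs

The inducing path graph (IPG) of a DAG joins observed variables that have an inducing path between them relative to the latent variables. It places an arrowhead at an end when some such path is into that end. Theorem 31 of Zhang (2008a) asserts that a mixed graph with at most one edge per pair is an IPG if and only if (i1) it has no directed cycle and (i2) it has no inducing path between non-adjacent vertices. Case 1 of the sufficiency proof assumes that an arrowhead at $A$ on an edge $A\to B$ could only come from a common latent parent. It can also come from a longer bi-directed path, so a third condition is needed.

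**Theorem 20** *Such a graph $\mathcal I$ is an IPG if and only if it satisfies (i1), (i2) and*

- *(i3) for no edge $A\to B$ is there a bi-directed path between $A$ and $B$ within $\mathbf{An}_{\mathcal I}(B)$.*

**Proof** Zhang proved that (i1) and (i2) are necessary. Suppose $\mathcal I$ is the IPG of a DAG. Ancestors in $\mathcal I$ are ancestors in the DAG. Each bi-directed edge of $\mathcal I$ comes from an inducing path into both ends, since otherwise each end would be an ancestor of the other. Now Zhang's Lemma 32 says that a chain of such paths, whose meeting points are ancestors of an end of the chain, yields an inducing path into both ends. A violation of (i3) would therefore put an arrowhead at $A$.

Conversely, replace each bi-directed edge of $\mathcal I$ by a latent common parent. The inducing paths of this DAG correspond to those of $\mathcal I$. By (i2), its IPG has the adjacencies of $\mathcal I$. It has all the arrowheads of $\mathcal I$, since each edge is an inducing path. If $A\to B$ is in $\mathcal I$, an inducing path between them that is into $A$ would be bi-directed by (I2), contrary to (i3). ■

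For example, take $A\leftrightarrow B\leftrightarrow D$ and $B\to C\to D$, together with $A\to C$ and $A\to D$. This graph is complete and has no directed cycle, but it violates (i3). Every MAG satisfies (i3), so Zhang's conclusion that MAGs are IPGs stands.

## Appendix B. Proofs of the Lemmas

**Proof of Lemma 3** Let $\mathcal G$ have MAG $\mathcal M$ and pattern $F$. Each edge of $\mathcal G$ is an inducing path, so $\mathcal G\subseteq\mathcal M+F$. By (I2) and Definition 2, $U\sim V$ holds exactly when $\mathcal G$ has a bi-directed path between $U$ and $V$ within $\mathbf{An}(\{U,V\})$.

Let $A\Rightarrow B$, witnessed by a path $p$. If $W\sim A$, joining its witness to $p$ gives a bi-directed walk within $\mathbf{An}(\{W,B\})$. This proves (h2). If $W\to A$ is in $\mathcal M$, an inducing path between them is into $A$ by (I2). Joining it to $p$ gives an inducing walk between $W$ and $B$. This proves (h1).

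Conversely, let $F$ be closed. The diagram $\mathcal M+F$ has the ancestral relations of $\mathcal M$. Take a shortest inducing path in it between two given vertices. Suppose the path contains an added edge $A\leftrightarrow B$, with $A\Rightarrow B$ and $A$ interior. The other edge at $A$ is $W\to A$ or $W\leftrightarrow A$. Closure supplies $W\to B$ or $W\leftrightarrow B$ respectively, which shortens the path. So each added edge has its source at an end of the path. Replacing these edges by the directed edges beside them gives an inducing path in $\mathcal M$, and the ends are adjacent in $\mathcal M$. Hence $\mathcal M+F$ has MAG $\mathcal M$.

Its pattern clearly contains $F$. Suppose $U\to V$ is confounded, and take a shortest witnessing path. Its last edge $W\leftrightarrow V$ has $W\in\mathbf{An}(V)$, so $W\Rightarrow V$. If $W\ne U$, then (h2) shortens the path. Thus $U\Rightarrow V$. ■

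**Proof of Lemma 9** Suppose $A$ ∗→ $B$ lies within a bucket. Apply Proposition 1 along a path of circle edges from $B$ to $A$. This puts an arrowhead on the last edge of that path, a contradiction.

Now let $B$ ∘–∘ $C$, with $A$ outside their bucket. By Proposition 1, $A$ ∗→ $B$ holds if and only if $A$ ∗→ $C$ does. Suppose $A\leftrightarrow B$. Then $A\to C$ is excluded by the second sentence of clause 1. Also $A$ ∘→ $C$ is excluded, since $B\leftrightarrow A$ ∘→ $C$ would put an arrowhead on the edge between $B$ and $C$. So $A\leftrightarrow C$. By symmetry, $B$ and $C$ have the same spouses, and hence the same $\mathbf{Pa}_{\mathcal P}$. ■

**Proof of Lemma 10** By Lemma 3 we may assume that the given diagram $\mathcal G$ contains its MAG $\mathcal N$. Turn every ∘→ of $\mathcal P$ into →, and orient the circle edges along a topological order of $\mathcal N$. The middle vertex of an unshielded triple of circle edges is a non-collider in $\mathcal N$, so it precedes one of the other two. The result is therefore a standard MAG $\mathcal M$. It differs from $\mathcal N$ only in that some bi-directed edges have become directed.

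Add the directed edges of $\mathcal M$ to $\mathcal G$. The resulting diagram $\mathcal G'$ contains $\mathcal M$ and has the same directed edges as $\mathcal M$. Suppose $\mathcal G'$ has an inducing path between vertices $U,V$ not adjacent in $\mathcal M$. Replace each edge on it that is missing from $\mathcal G$ by the corresponding bi-directed edge of $\mathcal N$. We obtain a path in $\mathcal G$ whose interior vertices are colliders in $\mathbf Z=\mathbf{An}_{\mathcal M}(\{U,V\})\setminus\{U,V\}$. This path is open given $\mathbf Z$. But $\mathbf Z$ separates $U$ and $V$ in $\mathcal M$, and hence in $\mathcal G$, a contradiction. So $\mathcal G'$ has MAG $\mathcal M$, and Lemma 3 applies. ■

**Proof of Lemma 12** In either case choose a shortest open walk, and among these one with fewest added edges. It visits each end once. Consider an added edge $U\leftrightarrow V$ on it, with source $U$. Suppose this occurrence of $U$ is interior and its other neighbor $W$ is not the policy variable. In clause 1, $V\notin\mathbf X$, because the added edge survives the manipulation.

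If $U$ is a non-collider, then $U\to W$ survives, and hence so does $U\to V$. Using this in place of the added edge leaves the walk open, with fewer added edges.

If $U$ is a collider and $W\neq V$, closure supplies an edge from $W$ into $V$ with the same mark at $W$ as the edge between $W$ and $U$. It survives the manipulation and gives a shorter open walk.

If $U$ is a collider and $W=V$, delete the detour $V\leftrightarrow U\leftrightarrow V$. If $V\in\mathbf C$, both remaining edges at this occurrence are into $V$. Otherwise both are out of $V$. Again we have a shorter open walk.

Each case is a contradiction. So every source is an end of the walk or is next to the policy variable. Finally, in clause 2, a last edge with source $Y$ could be replaced by the directed edge beside it. ■

**Proof of Lemma 15** No path between observed vertices passes through $I_X$. By (I2), an inducing path from $I_X$ to $W\ne X$ consists of $I_X\to X$ followed by a bi-directed path within $\mathbf{An}(W)$. So the MAG of $\mathcal G^X$ consists of the MAG of $\mathcal G$, the edge $I_X\to X$, and the edges $I_X\to W$ for $X\Rightarrow W$. Equal patterns thus give the same separations. If two patterns differ at $X\to W$, some set separates $I_X$ from $W$ in one diagram and no set does in the other. ■

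**Proof of Lemma 18** Suppose $\mathcal M+F$ contains a certificate. Begin with the walk $I_X\to W_0\leftrightarrow\dots\leftrightarrow W_r$. In case 1 it is already open. In case 2, append $W_r\leftarrow U$ and then, if $U\neq Y$, an open walk from $U$ to $Y$. In case 3 the forcing walk is directed, and we follow it to its first vertex in $\mathbf Z\cup\{Y\}$. If that vertex is $Y$, stop. Otherwise return to $W_r$ along the same edges, and append an open walk from $W_r$ to $Y$. In every case the resulting walk is open given $\mathbf Z$.

Conversely, take an open walk from some $I_X$ to some $Y$ as in Lemma 12. Let $W_0\leftrightarrow\dots\leftrightarrow W_r$ be the maximal run of bi-directed edges that follows its first edge. The vertices $W_0,\dots,W_{r-1}$ are colliders, so they are in $\mathbf Z$. All edges of the run after the first belong to $\mathcal M$, and hence to $\mathcal P$, since $\mathcal M$ is standard.

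If the walk ends at $W_r$, we have case 1. If it continues with $W_r\leftarrow U$, we have case 2. Otherwise it continues out of $W_r$, so $W_r\notin\mathbf Z\cup\{Y\}$ and $W_r$ is linked. The walk then follows directed edges forward until it reaches a collider or $Y$. Thus $W_r$ is an ancestor of a member of $\mathbf Z\cup\{Y\}$. A shortest directed path from $W_r$ to this set has only unshielded triples, because $\mathcal M$ is ancestral. It is therefore forcing, and its first edge gives case 3. ■
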